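# Exact Tail Asymptotics for the λ-power and the False Discovery Fraction under the Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-group mixture model, the positive call fraction (PCF), false discovery fraction (FDF) and true positive fraction (TPF) of the Benjamini–Hochberg (BH) procedure are known to be strongly consistent and asymptotically normal. We determine their joint distribution with vanishing *relative* error, both at the center and in the large deviation range. For concave p-value distributions we prove a large deviation principle, a matching finite-sample bound and a local central limit theorem. For smooth, strictly concave distributions we give an asymptotic equivalent for the probability of every $2\times2$ table of calls whose entries are of the order of the number $m$ of tests. There are two phases. In one, the multinomial plug-in formula needs only a constant correction. In the other, its exponent is wrong, and a second term of order $m^{1/3}$ appears in the exponent. Cramér-type and Bahadur–Rao-type formulas for the λ-power and the tails of the FDF follow.

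*Keywords:* Multiple testing; false discovery rate; λ-power; local limit theorem; large deviations; Airy function.

## 1 Introduction

A biomarker, expression or genome-wide association study is usually run once. Its investigators therefore need to know the chance that this one run misses too many real effects or reports too many false ones. The false discovery rate of Benjamini and Hochberg (1995) and the average power are expectations, and neither gives that chance.

Izmirlian (2018, 2020) addressed the problem with strong laws and central limit theorems (CLTs) for the PCF, FDF and TPF. He used the CLTs to approximate the λ-power and the upper tail of the FDF. A CLT, however, controls only absolute error, and the failure probabilities of a well-designed study are small. Here we replace the CLTs by a local theorem with vanishing relative error. It contains them as a special case and remains valid for exponentially small probabilities.

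## 2 Definitions and Notation

### 2.1 The p-value distribution

Fix the non-null proportion $r\in(0,1)$ and the nominal level $f\in(0,1)$, and put $f_0=(1-r)f$. The pairs $(\xi_i,P_i)$, $1\le i\le m$, are i.i.d., and $\xi_i$ is Bernoulli with mean $r$. The p-value $P_i$ is uniform given $\xi_i=0$ and has CDF $F$ given $\xi_i=1$. Write
$$G(t)=(1-r)t+rF(t),\qquad H(s)=G(fs)\quad(0\le s\le 1/f).$$
We use three conditions, in which $F'$ and $H'$ denote right derivatives.

- **(M)** $F$ is continuous and concave on $[0,1]$, with $F(0)=0$ and $F(f)<1$.
- **(S)** Condition (M) holds, and $F$ is $C^4$ on $(0,1)$ with $F''<0$.
- **(P)** $H'(0)>1$.

Concavity is what the monotone likelihood ratio assumption of Izmirlian (2018) provides. Condition (S) holds for two-sided $z$ and $t$ tests with any finite mixture of non-zero effects. Indeed, their likelihood ratios are power series with positive coefficients in $x^2$ and in $x^2/(x^2+\mathrm{df})$, respectively.

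Condition (P) says that $f$ exceeds the critical level of Chi (2007). Under (M) and (P), the equation $H(u)=u$ has a unique positive root $\gamma$, and it satisfies $\gamma<1$ and $H'(\gamma)<1$.

### 2.2 The table of calls

The BH procedure rejects the $J_m$ smallest p-values, where
$$J_m=\max\{k\ge0:\#\{i:P_i\le kf/m\}\ge k\}.$$
Let $T_m$ and $S_m$ count the false and true positive calls, and let $M_m=\sum_i\xi_i$. We record the table of calls as
$$\mathbf N_m=(T_m,\ S_m,\ m-M_m-T_m,\ M_m-S_m),$$
and write a possible value as $m\mathbf x$, with $\mathbf x=(a,b,c,d)$:

| | rejected | accepted |
|---|---|---|
| null | $ma$ | $mc$ |
| non-null | $mb$ | $md$ |

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^4$, let $\Delta^\circ$ be its relative interior, and let $\Delta_m=\Delta\cap m^{-1}\mathbb Z^4$. Throughout,
$$u=a+b,\qquad t=fu,$$
$$\mathbf p(u)=(p_1,\dots,p_4)=\big((1-r)t,\ rF(t),\ (1-r)(1-t),\ r(1-F(t))\big).$$

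### 2.3 The three fractions

The PCF $J_m/m$, the FDF $T_m/J_m$ and the TPF $S_m/M_m$ each have the form $Z_m=Z(\mathbf N_m/m)$, with $0/0=0$. The ratio $Z=\mathrm{num}/\mathrm{den}$ is $(a+b)/1$, $a/(a+b)$ or $b/(b+d)$, respectively. For $0<\lambda<1$ put
$$\mathcal T_Z^{\pm}(\lambda)=\mathbb P\{\pm(Z_m-\lambda)\ge0\},\qquad \Delta^\pm_{Z,\lambda}=\{\mathbf x\in\Delta:\pm(\mathrm{num}-\lambda\,\mathrm{den})\ge0\}.$$
For the TPF, $\mathcal T^+_Z(\lambda)$ is the λ-power. Under (P) we write $\mathbf x^*=\mathbf p(\gamma)$ and $\lambda_Z=Z(\mathbf x^*)$. The three values of $\lambda_Z$ are $\gamma$, $f_0$ and $F(f\gamma)$.

## 3 The Distribution of the Table of Calls

### 3.1 Earlier results

The first-order theory is due to Genovese and Wasserman (2002, 2004) and Ferreira and Zwinderman (2006). Chi (2007) proved a law of the iterated logarithm for $J_m$ and found its limit law below the critical level. CLTs were obtained by Neuvial (2008) and Izmirlian (2018, 2020), and under dependence by Delattre and Roquain (2016) and Kluger and Owen (2024).

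Exact formulas are also available. Finner and Roters (2002) treated uniform p-values. Roquain and Villers (2011) showed that $T_m$ is binomial given $J_m$, and expressed the law of $J_m$ through a boundary non-crossing probability that is computed recursively. Their factorization is our starting point. We know of no earlier large deviation principle or relative-error limit theorem for the table of calls under (P).

### 3.2 The plug-in approximation and its correction

The event $J_m=k$ occurs exactly when $k$ p-values are at most $kf/m$ and, for each $1\le j\le m-k$, fewer than $j$ lie in $(kf/m,(k+j)f/m]$. Hence
$$\mathbb P\{\mathbf N_m=m\mathbf x\}=\frac{m!\,p_1^{ma}p_2^{mb}p_3^{mc}p_4^{md}}{(ma)!\,(mb)!\,(mc)!\,(md)!}\;Q_m(\mathbf x).\tag{1}$$
Here $Q_m(\mathbf x)$ is the probability of the second requirement for $mc$ null and $md$ non-null independent p-values, each conditioned to exceed $t$.

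Treating the BH threshold as fixed amounts to dropping $Q_m$. The resulting exponent is the Kullback–Leibler divergence $D(\mathbf x\|\mathbf p(u))$. Whether this exponent is right depends on
$$\rho(\mathbf x)=f\left\{\frac{c}{1-t}+\frac{d\,F'(t)}{1-F(t)}\right\},$$
which is the density of accepted p-values just above the threshold, per BH step $f/m$.

**Definition 3.1.** For $\theta=(\theta_0,\theta_1)\in(0,\infty)^2$ put
$$h(s)=f\theta_0+f\theta_1F'(fs),\qquad \Lambda_u(\theta)=\int_u^{1/f}\{(h\wedge1)+\log^+h\}\,\mathrm ds,$$
and let $v=\inf\{s\ge u:h(s)\le1\}$. For $\mathbf x\in\Delta$, with $0\log(0/p)=0$, define
$$I(\mathbf x)=a\log\frac a{p_1}+b\log\frac b{p_2}+\sup_\theta\Big\{c\log\frac{\theta_0}{1-r}+d\log\frac{\theta_1}r+c+d-\Lambda_u(\theta)\Big\}.\tag{2}$$

**Lemma 3.2.** *Under (M), $I$ is continuous on $\Delta$. For $\mathbf x\in\Delta^\circ$ the supremum in (2) is attained at the unique solution of*
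$$\int_u^{1/f}\frac{f\theta_0}{1\vee h}\,\mathrm ds=c,\qquad\int_u^{1/f}\frac{f\theta_1F'(fs)}{1\vee h}\,\mathrm ds=d.\tag{3}$$
*This solution satisfies*
$$\frac c{1-t}\le\theta_0\le\frac c{1-f},\qquad\frac d{1-F(t)}\le\theta_1\le\frac d{1-F(f)},\qquad h(1)\le1-c(1-f).\tag{4}$$
*If $\rho\le1$, then $h(u)=\rho$ and $I=D(\mathbf x\|\mathbf p(u))$. If $\rho>1$, then $h(u)\ge\rho$ and $I>D(\mathbf x\|\mathbf p(u))$.*

Unless stated otherwise, $\theta$, $h$ and $v$ refer to this solution. Informally, when $\rho>1$ the accepted p-values would be dense enough to trigger further rejections, and they must be thinned over the whole interval $(fu,fv)$.

Section 4.1 gives the exponential rates, Section 4.2 the local theorem, which is our main result, and Section 4.3 the tail formulas. Section 5 works out an example and Section 6 concludes. All proofs are in the Appendix.

## 4 Theoretical Results

### 4.1 Large deviations

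**Theorem 4.1.** *Assume (M). For every $m$ and every $\mathbf x\in\Delta_m$,*
$$\mathbb P\{\mathbf N_m=m\mathbf x\}\le e^{-mI(\mathbf x)}.$$
*Uniformly on compact subsets of $\Delta^\circ$, this probability equals $e^{-mI(\mathbf x)+o(m)}$. Thus $\mathbf N_m/m$ satisfies the large deviation principle with rate function $I$. For each of the three fractions and every $\lambda\in(0,1)$,*
$$\lim_{m\to\infty}-\frac1m\log\mathcal T^\pm_Z(\lambda)=\min_{\Delta^\pm_{Z,\lambda}}I.$$
*Under (P), the only zero of $I$ is $\mathbf x^*$.*

The strong laws for the three fractions follow from the Borel–Cantelli lemma.

#### Rates for the PCF and the FDF

Let
$$u_c=\inf\{s>0:(1-s)H'(s)+H(s)\le1\}.$$
Under (S) and (P), the tangent to $H$ at $u_c$ passes through $(1,1)$, and $0<u_c<\gamma$.

**Corollary 4.2.** *Assume (M).*

*(a) The rate function of $J_m/m$ is*
$$I_J(u)=u\log\frac u{H(u)}-\int_u^{v}\log H'(s)\,\mathrm ds+(1-v)\log\frac{1-v}{1-H(v)},\qquad v=u\vee u_c.$$

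*(b) Suppose that $e_0=\inf_{0<t\le f}tF'(t)/F(t)$ is positive. Then there is $\lambda_c<1$ such that*
$$-m^{-1}\log\mathbb P\{T_m/J_m\ge\lambda\}\longrightarrow I_J(0)\qquad\text{for all }\lambda\in[\lambda_c,1).$$

The hypothesis of (b) holds whenever $F'$ is bounded, as it is for $t$ tests. Beyond $\lambda_c$, tolerating a larger FDF does not improve the exponent at all. At that scale, the cheapest way to produce a large FDF is to make only $o(m)$ calls.

### 4.2 The local limit theorem

Under (S), define
$$\kappa(s)=-\frac{h'(s)}{h(s)},\qquad\delta=\Big(\frac{2\kappa(u)}m\Big)^{1/3},\qquad z_m=\frac{2(h(u)-1)}\delta,$$
$$\Sigma=\begin{pmatrix}\theta_0(1-fv)&0\\0&\theta_1(1-F(fv))\end{pmatrix}+\int_u^v\frac{f^2\theta_0\theta_1F'(fs)}{h(s)^2}\,\mathrm ds\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For a standard Brownian motion $W$, put
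$$\Upsilon_z(y)=\mathbb P\Big\{y+W_s-\frac{zs}2+\frac{s^2}4>0\ \text{for all }s\ge0\Big\},\qquad\mathcal A(z)=e^{(z\vee0)^3/24}\lim_{y\downarrow0}\frac{\Upsilon_z(y)}y.$$
The proof shows that this limit exists and lies in $(0,\infty)$.

**Theorem 4.3.** *Assume (S), and let $\mathbf x=\mathbf x_m\in\Delta_m$ stay in a compact subset of $\Delta^\circ$. In each of the three cases below,*
$$\mathbb P\{\mathbf N_m=m\mathbf x\}=\frac{R_m\,e^{-mI(\mathbf x)}}{(2\pi m)^{3/2}\sqrt{ab\det\Sigma}}\,\{1+o(1)\}.\tag{5}$$

*(i) If $z_m\to-\infty$, then $R_m=1-\rho$ and $\det\Sigma=cd$. The error term is $O(m^{-1}(1-\rho)^{-3})$.*

*(ii) If $z_m\to z\in\mathbb R$, then $R_m=\delta\mathcal A(z)/2$.*

*(iii) If $z_m\to+\infty$, then*
$$R_m=\frac{\delta}{2\,\mathrm{Ai}'(-\omega)}\left(\frac{F''(fu)}{F''(fv)}\right)^{1/6}\exp\Big\{-\frac\omega2\,m^{1/3}\int_u^v(2\kappa(s))^{2/3}\,\mathrm ds\Big\}.$$

*Under (M) alone, (5) holds with $R_m=1-\rho$ and $cd$ in place of $\det\Sigma$, provided $\mathbf x_m$ converges to a point of $\Delta^\circ$ at which $\rho<1$ and $F$ is differentiable at $t$.*

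Every sequence has a subsequence that falls under (i), (ii) or (iii). The theorem therefore covers all of $\Delta^\circ$, including the transition at $\rho=1$.

**Remark 4.4.** The last assertion contains the three CLTs of Izmirlian (2018), whose proof also uses a positive root $\gamma$ and the derivative of $G$ at $f\gamma$. At $\mathbf x=\mathbf x^*+\mathbf w/\sqrt m$,
$$mI(\mathbf x)\to\frac12\sum_{i=1}^4\frac{\{w_i-p_i'(\gamma)(w_1+w_2)\}^2}{x_i^*}.$$
On the hyperplane $\sum w_i=0$, the map $\mathbf w\mapsto\mathbf w-\mathbf p'(\gamma)(w_1+w_2)$ has determinant $1-H'(\gamma)=1-\rho(\mathbf x^*)$. So the rescaled probabilities converge to a normal density. Scheffé's lemma and the delta method then give the joint CLT.

#### The number of positive calls

**Corollary 4.5.** *Assume (S) and (P), and let $u=k/m\to\bar u\in(0,1)\setminus\{u_c\}$. With $v=u\vee u_c$,*
$$\mathbb P\{J_m=k\}\sim\frac{R_m\,e^{-mI_J(u)}}{\sqrt{2\pi m\,u(1-v)}}.$$
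*If $\bar u>u_c$, then $R_m=1-(1-u)H'(u)/(1-H(u))$. If $\bar u<u_c$, then $R_m$ is given by (iii) with $\kappa=-H''/H'$.*

*Dividing the right side by $1-e^{-|I_J'(\bar u)|}$ gives an asymptotic equivalent of $\mathbb P\{J_m\le k\}$ when $\bar u<\gamma$, and of $\mathbb P\{J_m\ge k\}$ when $\bar u>\gamma$.*

Since $0<u_c<\gamma$, both phases occur in every model satisfying (S) and (P).

### 4.3 The λ-power and the tails of the FDF

Let $I_Z(\lambda)=\inf\{I(\mathbf x):\mathbf x\in\Delta^\circ,\ Z(\mathbf x)=\lambda\}$, and let $\bar\Phi$ be the standard normal upper tail.

**Theorem 4.6.** *Assume (S) and (P).*

*(a) For each of the three fractions, $I_Z$ is $C^3$ near $\lambda_Z$ and $\sigma_Z^{-2}=I_Z''(\lambda_Z)$ is positive. There is $\eta>0$ such that, uniformly for $0\le\pm(\lambda-\lambda_Z)\le\eta$,*
$$\mathcal T_Z^\pm(\lambda)=\bar\Phi\big(\sqrt{2mI_Z(\lambda)}\big)\,\big\{1+O(|\lambda-\lambda_Z|+m^{-1/2})\big\}.$$

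*(b) Let $Z$ be the FDF or the TPF, and fix $\lambda$ and a sign. Use the coordinates $e=\pm(\mathrm{num}-\lambda\,\mathrm{den})$ and $\mathbf y=(a+b,b+d)$. Suppose that $I$ has a unique minimizer $\hat{\mathbf x}$ over $\Delta^\pm_{Z,\lambda}$ and that $\hat{\mathbf x}\in\Delta^\circ$. Suppose also that, at this point, $\rho\ne1$, $\beta=\partial_eI>0$, and $\mathcal H=\nabla^2_{\mathbf y}I$ is positive definite. Then, with all quantities evaluated at $\hat{\mathbf x}$,*
$$\mathcal T_Z^\pm(\lambda)\sim\frac{\Xi\,R_m\,e^{-mI(\hat{\mathbf x})}}{\sqrt{2\pi m\,ab\,\det\Sigma\,\det\mathcal H}}.$$
*Here $\Xi=1/\beta$ if $\lambda$ is irrational, and $\Xi=1/\{q(1-e^{-\beta/q})\}$ if $\lambda$ has denominator $q$ in lowest terms. All these hypotheses hold when $0<\pm(\lambda-\lambda_Z)\le\eta$.*

**Remark 4.7.** For $0\le y=O(m^{1/6})$, part (a) gives
$$\frac{\mathcal T^\pm_Z(\lambda_Z\pm\sigma_Zy/\sqrt m)}{\bar\Phi(y)}\sim\exp\Big\{\mp\frac{I_Z'''(\lambda_Z)\,\sigma_Z^3\,y^3}{6\sqrt m}\Big\}.$$
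The normal approximations to the tails of the TPF and the FDF are therefore accurate in ratio up to $o(m^{1/6})$ standard deviations. They fail at the order $m^{1/6}$ unless $I_Z'''(\lambda_Z)=0$.

## 5 An Example

Take $F(t)=\sqrt t$. Conditions (S) and (P) hold, $H(s)=f_0s+r\sqrt{fs}$, and
$$\gamma=\frac{r^2f}{(1-f_0)^2},\qquad u_c=\frac{\gamma}{(1+\sqrt{1-\gamma})^2}>\frac\gamma4.$$
By Corollary 4.5, the probability of making at most a quarter of the anticipated $m\gamma$ calls has exact order
$$m^{-5/6}\exp\Big\{-mI_J(\gamma/4)-\frac\omega2m^{1/3}\int_{\gamma/4}^{u_c}\Big(\frac{-2H''}{H'}\Big)^{2/3}\mathrm ds\Big\}.$$
Here $e_0=1/2$, so the exponent of the upper FDF tail is constant for $\lambda$ near 1.

## 6 Discussion

The strong laws and CLTs for the BH procedure describe the function $I$ near its zero. Theorem 4.3 describes the distribution throughout the interior of the simplex. It also shows that the plug-in exponent is correct there precisely when $\rho\le1$.

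Some limitations remain. The tests are independent, and $r$, $f$ and $F$ are fixed. The boundary of the simplex is covered only by Theorem 4.1. We give no convergence rate in cases (ii) and (iii). Far from $\lambda_Z$, the hypotheses of Theorem 4.6(b) must be checked in the model at hand, and by Corollary 4.2(b) they can fail. Finally, we have not studied numerical accuracy at finite $m$.

## Appendix: Proofs

The letters $C$ and $c_0$ denote positive constants that do not depend on $m$ and are uniform over the compact set under consideration. Put $\psi(y)=y-1-\log y\ge0$. When $h(1)<1$, put
$$B=\int_u^v\psi(h)\,\mathrm ds=\int_u^{1/f}h\,\mathrm ds-\Lambda_u(\theta).$$

### Proof of Lemma 3.2

The integrand of $\Lambda_u$ is a convex, increasing, $C^1$ function of $\log h$, and $\log h$ is convex in $\log\theta=(\log\theta_0,\log\theta_1)$. So the objective in (2) is concave in $\log\theta$. Its stationarity equations are (3).

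Since $F(f)<1$, there is $s_1\in(1,1/f)$ with $F'(fs_1)>0$. Thus
$$\Lambda_u(\theta)\ge(s_1-u)\log^+(\theta_0\vee\theta_1)-C.$$
As $s_1-u>c+d$, the objective tends to $-\infty$ when $|\log\theta|\to\infty$, and a maximizer exists.

Adding the equations (3) gives $\int_u^{1/f}(h\wedge1)\,\mathrm ds=1-u$. Since $h$ is positive and nonincreasing, this forces $h(1)<1$ and
$$(1-u)(1-h(1))\ge\int_1^{1/f}h\,\mathrm ds\ge\theta_0(1-f).$$
Together with (3), this yields (4). Near a maximizer, the part of $\Lambda_u$ coming from $(1,1/f]$ is $\theta_0(1-f)+\theta_1(1-F(f))$. This is strictly convex in $\log\theta$, so the maximizer is unique.

At $\theta^\circ=(c/(1-t),\,d/(1-F(t)))$ we have $h(u)=\rho$. Using $\theta^\circ$ in (2) gives the value
$$D(\mathbf x\|\mathbf p(u))+\int_{\{s>u:\,h(s)>1\}}\psi(h)\,\mathrm ds.$$
If $\rho\le1$, then $\theta^\circ$ solves (3). If $\rho>1$, the last integral is positive by right continuity, and (4) shows that the solution has $h(u)\ge\rho$.

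For continuity, write $\theta=(c\vartheta_0,d\vartheta_1)$. By (4), on $\Delta^\circ$ we may restrict $(\vartheta_0,\vartheta_1)$ to $[1,1/(1-F(f))]^2$. The restricted objective is jointly continuous on the product of $\Delta$ and this square, so it defines a continuous function $\hat I$ on $\Delta$. We have $\hat I\le I$, with equality on $\Delta^\circ$. Since $I$ is a supremum of continuous functions, it is lower semicontinuous, and hence $I\le\hat I$ on the boundary too. ∎

### A Poisson representation

Under $\mathbb P_\theta$, let null and non-null points form independent Poisson processes on $(u,1/f]$ with intensities $mf\theta_0$ and $mf\theta_1F'(fs)$. Let $Y_j$ be the total number of points in $(u+(j-1)/m,\,u+j/m]$, and let $\mu_j$ be its mean. Put
$$X_j=j-\sum_{i\le j}Y_i,\qquad\mathcal E=\{X_j\ge1\text{ for }1\le j\le m(1-u)\}.$$
Let $\mathbf V$ be the pair of null and non-null totals. Write $\mathbf V=\mathbf V'+\mathbf V''$, where $\mathbf V''$ counts the points in $(1,1/f]$. Then $\mathbf V''$ is independent of all points in $(u,1]$, and its coordinates are independent Poisson variables with means of order $m$.

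We have $Q_m(\mathbf x)=\mathbb P_\theta\{\mathcal E\mid\mathbf V=m(c,d)\}$. Insert this in (1) and apply Stirling's formula. Uniformly on compact subsets of $\Delta^\circ$,
$$\mathbb P\{\mathbf N_m=m\mathbf x\}\sim\frac{e^{-mI(\mathbf x)+mB}}{\sqrt{2\pi mab}}\;\mathbb P_\theta\{\mathcal E,\ \mathbf V=m(c,d)\}.\tag{6}$$

Under $\mathbb P^*$, let the $Y_j$ be i.i.d. Poisson with mean 1. The ballot theorem (Takács 1967) states that, for $x\ge1$,
$$\mathbb P^*\{X_1,\dots,X_n\ge1,\ X_n=x\}=\frac xn\,\mathbb P^*\{X_n=x\}.\tag{7}$$
In particular, $\mathbb P^*\{X_1,\dots,X_n\ge1\}=\mathbb E^*X_n^+/n\sim(2\pi n)^{-1/2}$.

### Proof of Theorem 4.1

*Upper bound.* Take any $\theta$, and let $\tilde c,\tilde d$ be the left sides of (3). On the event defining $Q_m$, the $i$th smallest accepted p-value exceeds $f(u+i/m)$. Since $h$ is nonincreasing, on that event
$$1\le\exp\Big\{m\int_u^{1/f}\log^+h\,\mathrm ds\Big\}\prod_{i\text{ accepted}}\frac1{1\vee h(P_i/f)}.$$
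Taking expectations gives
$$Q_m\le\exp\Big\{m\int_u^{1/f}\log^+h\,\mathrm ds\Big\}\Big(\frac{\tilde c}{\theta_0(1-t)}\Big)^{mc}\Big(\frac{\tilde d}{\theta_1(1-F(t))}\Big)^{md}.$$
The multinomial coefficient in (1) is at most $(a^ab^bc^cd^d)^{-m}$. Now use $c\log(\tilde c/c)\le\tilde c-c$, the same inequality for $d$, and $\tilde c+\tilde d=\int_u^{1/f}(h\wedge1)\,\mathrm ds$. Optimizing over $\theta$ gives the bound $e^{-mI(\mathbf x)}$.

*Lower bound.* Let $\theta$ solve (3). Define $\tilde{\mathbb P}$ by dividing both intensities by $1\vee h$, so that $\tilde{\mathbb E}\mathbf V=m(c,d)$. Under $\tilde{\mathbb P}$ each $Y_j$ has mean at most 1. Monotone coupling and (7) then give $\tilde{\mathbb P}(\mathcal E)\ge c_0m^{-1/2}$.

The variable $\log(\mathrm d\mathbb P_\theta/\mathrm d\tilde{\mathbb P})$ depends only on the points in $(u,1]$. Under $\tilde{\mathbb P}$ it has mean $-mB$ and variance $O(m)$. By Chebyshev's inequality, it and $\mathbf V'$ lie within $m^{4/5}$ of their means, except with probability $O(m^{-3/5})=o(m^{-1/2})$.

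Given such an outcome, $\mathbf V''=m(c,d)-\mathbf V'$ has probability at least $\exp(-Cm^{3/5})$. The last factor in (6) is therefore at least $\exp(-mB-Cm^{4/5})$, as required.

*Consequences.* The large deviation principle follows because $I$ is continuous and $|\Delta_m|\le(m+1)^3$. Each tail event contains the event that $\mathbf N_m/m$ is in the relative interior of $\Delta^\pm_{Z,\lambda}$, and is contained in the event that it is in $\Delta^\pm_{Z,\lambda}$. This gives the tail exponents.

Finally, $I\ge D(\mathbf x\|\mathbf p(u))$, so under (P) a zero of $I$ must be $\mathbf p(0)$ or $\mathbf p(\gamma)$. At $\mathbf p(0)$, the choice $\theta=(1-r,r)$ gives $I\ge\int_{\{H'>1\}}\psi(H')\,\mathrm ds>0$. At $\mathbf p(\gamma)$ we have $\rho=H'(\gamma)<1$, so $I=0$. ∎

### Proof of Corollary 4.2

(a) Fix $0<u<1$. The minimum of the first two terms of (2) over $a+b=u$ is $u\log(u/H(u))$. Put
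$$v=u\vee u_c,\qquad\vartheta=\frac{1-v}{1-H(v)},\qquad\theta=\vartheta\,(1-r,r),$$
so that $h=\vartheta H'$. The function $(1-s)H'(s)+H(s)$ is nonincreasing and right continuous on $(0,1)$. Hence $h\ge1$ on $(u,v)$, $h\le1$ beyond $v$, and $\int_u^{1/f}(h\wedge1)\,\mathrm ds=1-u$.

For every $(c,d)$ with $c+d=1-u$, the objective in (2) at this $\theta$ equals
$$\Gamma(u)=(1-v)\log\vartheta-\int_u^v\log H'\,\mathrm ds.$$
For the pair $(c,d)$ defined by (3), this value is the supremum. So the minimum of the supremum over $(c,d)$ is $\Gamma(u)$. The endpoints $u=0,1$ follow by continuity.

(b) Differentiation gives, almost everywhere,
$$\Gamma'(u)=\log H'(u)+\psi(1\wedge\vartheta H'(u)).\tag{8}$$
Thus $\Gamma(u)\ge\Gamma(0)+u\log H'(u)$. Also $uH'(u)\ge e_0\,rF(t)$. For $u>0$ and $y=a/u$ it follows that
$$I(\mathbf x)-\Gamma(0)\ge u\Big\{y\log\frac{yH'(1)}{f_0}+(1-y)\log\big((1-y)e_0\big)\Big\}.$$
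Since $H'(1)>f_0$, the right side is positive for all $y$ close enough to 1. The face $u=0$ lies in $\Delta^+_{Z,\lambda}$, and the minimum of $I$ on it is $\Gamma(0)=I_J(0)$. Apply Theorem 4.1. ∎

### Two lemmas for Theorem 4.3

The first lemma uses the leave-one-out device familiar from proofs of false discovery rate control (Benjamini and Yekutieli 2001; Ferreira and Zwinderman 2006).

**Lemma A.1.** *Let $U_1,\dots,U_n$ be independent positive variables whose CDFs $F_i$ are concave on $[0,\infty)$, with $\rho=\sum_iF_i'(0)<1$. Let $Q$ be the probability that $\#\{i:U_i\le j\}<j$ for all integers $j\ge1$. There are random variables $\tau_i\in\{1,\dots,n\}$ with $\mathbb E\tau_i\le(1-\rho)^{-2}$ and*
$$Q=1-\rho+\sum_i\mathbb E\Big[F_i'(0)-\frac{F_i(\tau_i)}{\tau_i}\Big].$$

*Proof.* For $K\subset\{1,\dots,n\}$ let
$$\tau_K=\max\{j\ge0:|K|+\#\{i\notin K:U_i\le j\}\ge j\}.$$
Equality holds at the maximum. For $i\notin K$ we have $\tau_K\le\tau_{K\cup\{i\}}$, and the two counting functions agree at every $j\ge U_i$. So the events $\{U_i\le\tau_K\}$ and $\{U_i\le\tau_{K\cup\{i\}}\}$ coincide, and on them $\tau_K=\tau_{K\cup\{i\}}$.

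Moreover, $\tau_{K\cup\{i\}}$ is independent of $U_i$. With $\tau_i=\tau_{\{i\}}$ we obtain
$$1-Q=\mathbb P\{\tau_\emptyset\ge1\}=\sum_i\mathbb E\frac{F_i(\tau_i)}{\tau_i},\qquad\mathbb E\tau_K=|K|+\sum_{i\notin K}\mathbb EF_i(\tau_{K\cup\{i\}}).$$
The first identity is the claimed formula. By the second and concavity, $E_k=\max_{|K|=k}\mathbb E\tau_K$ satisfies $E_k\le k+\rho E_{k+1}$, with $E_n=n$. Hence $E_1\le\sum_{k\ge1}k\rho^{k-1}=(1-\rho)^{-2}$. ∎

The second lemma belongs to a known family of estimates. Brownian motion above a parabola was analysed by Groeneboom (1989) and Ferrari and Spohn (2005). Mallein (2015) obtained the Airy term in the exponent for inhomogeneous random walks; see also Ott and Velenik (2025). Following a slowly varying Airy ground state is the approach of Maillard and Zeitouni (2016) for Brownian motion. We claim no novelty for this method, and prove in full the version that we need.

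**Lemma A.2.** *Assume (S). Let $(u,\theta)$ depend on $m$, with $mu$ an integer, and stay in a compact subset of $\{(u,\theta)\in(0,1)\times(0,\infty)^2:h(1)<1\}$. If $z_m\to z\in(-\infty,+\infty]$, then $\mathbb P_\theta(\mathcal E)\sim R_me^{-mB}$, with $R_m$ as in Theorem 4.3(ii) or (iii).*

*Proof.* On $[u,1]$, the functions $h$, $-h'$ and $\kappa$ are bounded above and away from zero, and $\kappa$ is bounded in $C^2$. Also, $v$ stays away from 1. Put
$$\delta_j=\{2\kappa(u+j/m)/m\}^{1/3},\qquad\epsilon_j=\log(\mu_j/\mu_{j+1})=\delta_j^3/2+O(m^{-2}).$$

*Step 0: Brownian facts.* For Brownian motion started at $y>0$, let
$$\mathsf P_sg(y)=\mathbb E_y\Big[e^{-\frac12\int_0^sW}g(W_s);\ \min_{[0,s]}W>0\Big].$$
This semigroup has a symmetric kernel $\mathsf p_s$. On $L^2(0,\infty)$ it has the complete orthogonal system of eigenfunctions $\mathrm{Ai}(\cdot-\omega_k)$, with eigenvalues $e^{-\omega_ks/2}$. Here $-\omega=-\omega_1>-\omega_2>\cdots$ are the zeros of $\mathrm{Ai}$. The function $A=\mathrm{Ai}(\cdot-\omega)$ satisfies $\int_0^\infty A^2=A'(0)^2$. For these facts see Ferrari and Spohn (2005, (2.8)–(2.11)).

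The operator $\mathsf P_1$ is bounded from $L^1$ to $L^2$, since the heat kernel dominates it. It is bounded from $L^2$ to $L^1$, since $\mathsf P_11(y)\le Ce^{-y/2}$. Writing $\mathsf P_s=\mathsf P_1\mathsf P_{s-2}\mathsf P_1$ and using the spectral gap, we get
$$\sup_{y>0}\Big\|e^{\omega s/2}\mathsf p_s(y,\cdot)-\frac{A(y)A(\cdot)}{A'(0)^2}\Big\|_{L^1}\longrightarrow0\qquad(s\to\infty).\tag{9}$$

Girsanov's theorem and the Markov property give
$$\Upsilon_z(y)=\exp\Big\{\frac{zy}2-\frac18\int_0^s(z-\sigma)^2\,\mathrm d\sigma\Big\}\;\mathsf P_s\big[e^{(s-z)(\cdot)/2}\,\Upsilon_{z-s}\big](y).\tag{10}$$
If $\Upsilon_{z-s}$ is omitted, the right side is the probability of survival up to time $s$. Take $z=0$ in that version, integrate against $A$, and use symmetry. This yields
$$\int_0^\infty A\,\Upsilon_0=\lim_{s\to\infty}e^{-s^3/24}\int_{-\omega}^\infty\mathrm{Ai}(y)\,e^{sy/2}\,\mathrm dy=1,\tag{11}$$
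by the classical formula $\int_{\mathbb R}\mathrm{Ai}(y)e^{py}\,\mathrm dy=e^{p^3/3}$, valid for $p>0$.

*Step 1: change of measure.* For integers $x\ge1$ let
$$w_n(x)=\mathbb E^*\big[e^{-\sum_{j\le n}\epsilon_jX_j};\ X_1,\dots,X_n\ge1,\ X_n=x\big],$$
$$q_n(x)=\mathbb P_\theta\{x+X_j-X_n\ge1\text{ for }n<j\le m(1-u)\}.$$
The likelihood ratio of the first $n$ steps is $\prod_{j\le n}\mu_j^{Y_j}e^{1-\mu_j}$. Summation by parts gives
$$\mathbb P_\theta(\mathcal E)=e^{-\sum_{j\le n}\psi(\mu_j)}\sum_{x=1}^nw_n(x)\,\mu_{n+1}^{-x}\,q_n(x).\tag{12}$$

We next record a limit for $q_n$. Suppose that $u+n/m$ stays away from 1, that $2(\mu_{n+1}-1)/\delta_n\to z'$, and that $\delta_nx\to y>0$. Then
$$q_n(x)\to\Upsilon_{z'}(y).\tag{13}$$
Indeed, with space scaled by $\delta_n$ and time by $\delta_n^2$, the walk converges on bounded time intervals to $y+W_s-z's/2+s^2/4$. The minimum of this process over a bounded interval has no atom. For large $L$ and $i\ge L\delta_n^{-2}$, the increment $X_{n+i}-X_n$ has mean at least $c_0i^2/m$ and variance at most $Ci$. Kolmogorov's inequality on dyadic ranges of $i$ then bounds the probability of a later failure by $C\sum_{l\ge0}(2^lL)^{-3}$. This proves (13).

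*Step 2: the initial stretch.* Let $n_1=\lfloor\delta^{-2}\rfloor$. We use two results on the Brownian meander.

- A centered i.i.d. walk with finite variance, conditioned to stay positive for $n$ steps and diffusively rescaled, converges weakly to the meander (Bolthausen 1976).
- Brownian motion started at $y$ and conditioned to stay positive until time 1 converges weakly to the meander as $y\downarrow0$ (Durrett, Iglehart and Miller 1977).

The first conditioning event has probability $\sim\delta/\sqrt{2\pi}$ for $n=n_1$, by (7). The second has probability $\sim y\sqrt{2/\pi}$. In both cases all exponential moments of the rescaled endpoint stay bounded, by (7) and by the reflection principle, respectively.

Suppose that $|g_m(x)|\le Ce^{C\delta x}$, and that $g_m(x)\to g(y)$ whenever $\delta x\to y>0$. Comparing the two limits gives
$$\frac2\delta\sum_xw_{n_1}(x)g_m(x)\longrightarrow\lim_{y\downarrow0}\frac{\mathsf P_1g(y)}y.\tag{14}$$
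The limit is finite, and it is positive if $g$ is.

If $z$ is finite, take $n=n_1$ in (12). Uniformly in $j\le n_1+1$ we have $\mu_j=1+\delta(z-j\delta^2)/2+o(\delta)$. Hence $\sum_{j\le n_1}\psi(\mu_j)\to\frac18\int_0^1(z-\sigma)^2\mathrm d\sigma$. By (13), we may apply (14) with $g(y)=e^{(1-z)y/2}\Upsilon_{z-1}(y)$. Then (10) with $s=1$ gives
$$\mathbb P_\theta(\mathcal E)\sim\frac\delta2\lim_{y\downarrow0}\frac{\Upsilon_z(y)}y.$$
Since $mB\to(z\vee0)^3/24$, this proves the lemma for finite $z$.

From now on $z=+\infty$ and $n=\lfloor m(v-u)\rfloor$, so that $n/m^{2/3}\to\infty$.

*Step 3: an approximate solution.* Let $\zeta$ be a Poisson variable of mean 1, minus 1. Its first three moments are $0,1,1$. For $j\ge2$ we have $w_j=K_jw_{j-1}$, where
$$K_jw(x)=e^{-\epsilon_jx}\,\mathbb E\,w(x+\zeta)\quad(x\ge1),\qquad w(0)=0.$$
Each $K_j$ is a contraction for the norm $\|w\|=\sum_{x\ge1}|w(x)|$.

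Let $\nu_j$ be the value of $\kappa'/(6\kappa^2)$ at $u+j/m$. Then
$$\delta_{j-1}=\delta_j\{1-\nu_j\delta_j^3+O(m^{-2})\},\qquad\nu_{j-1}-\nu_j=O(1/m).$$
Define
$$k_j(y)=\Big(\frac{\nu_j}2-\frac1{12}\Big)y^2+\frac{\omega y}6,\qquad\Psi_j=(1+\delta_jk_j)A,\qquad\phi_j(x)=\delta_j\Psi_j(\delta_jx).$$
We have $\phi_j(0)=0$ and $\zeta\ge-1$, so no boundary term arises in $K_j\phi_{j-1}$. The derivatives of $A$ decay faster than any exponential. Taylor's formula at $y=\delta_jx$ therefore gives
$$\delta_j^{-1}K_j\phi_{j-1}(x)=\Psi_j+\frac{\delta_j^2}2(\Psi_j''-y\Psi_j)+\delta_j^3\Big(\frac{A'''}6-\nu_jyA'-\nu_jA\Big)+O(\delta_j^4e^{-y}).$$
The Airy equation $A''=(y-\omega)A$ implies
$$\Psi_j''-y\Psi_j=-\omega\Psi_j+\delta_j(k_j''A+2k_j'A'),\qquad A'''=A+(y-\omega)A'.$$
By the choice of $k_j$, the terms in $A'$ cancel. The remaining term of order $\delta_j^3$ is $(1/12-\nu_j/2)A$. Hence
$$\|K_j\phi_{j-1}-\chi_j\phi_j\|=O(m^{-4/3}),\qquad\chi_j=\exp\Big\{-\frac{\omega\delta_j^2}2+\delta_j^3\Big(\frac1{12}-\frac{\nu_j}2\Big)\Big\}.\tag{15}$$

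*Step 4: one block.* Put
$$\mathcal U_{i,j}=(\chi_j^{-1}K_j)\cdots(\chi_{i+1}^{-1}K_{i+1}),\qquad\ell_j(w)=\frac{\sum_xw(x)A(\delta_jx)}{\sum_x\phi_j(x)A(\delta_jx)}.$$
Then $\ell_j(\phi_j)=1$. For large $m$, the norms of $\ell_j$ and $\phi_j$ are bounded by an absolute constant.

We claim that for each $\varepsilon>0$ there is $L$ such that, for large $m$ and $Lm^{2/3}\le j-i\le3Lm^{2/3}$,
$$\|\mathcal U_{i,j}w-\ell_i(w)\phi_j\|\le\varepsilon\|w\|.\tag{16}$$
It suffices to take for $w$ the unit mass at a point $x$. We may argue along sequences with $\delta_ix\to y\in[0,\infty]$ and $(j-i)\delta_i^2\to s\ge c_0L$. Then $\chi_{i+1}\cdots\chi_j\to e^{-\omega s/2}$. If $y$ is $0$ or $\infty$, both $\|\mathcal U_{i,j}w\|$ and $\ell_i(w)$ tend to zero, the first by Donsker's theorem.

Otherwise, regard sequences as step densities on the grid of mesh $\delta_i$. Then $\phi_j\to A$ in $L^1$ and $\ell_i(w)\to A(y)/A'(0)^2$. By Donsker's theorem, $K_j\cdots K_{i+1}w\to\mathsf p_s(y,\cdot)$ weakly.

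This last convergence also holds in $L^1$. To see this, remove the killing and the exponential weight during the last $\lfloor\sigma\delta_i^{-2}\rfloor$ steps. That increases the density, and the increase in total mass has a limit that vanishes as $\sigma\downarrow0$. The modified density is the convolution of a weakly convergent measure with the step density of a free walk, which converges in $L^1(\mathbb R)$ by the classical local limit theorem. So the modified density converges in $L^1(\mathbb R)$ to the same modification of $\mathsf p_s(y,\cdot)$. Letting $\sigma\downarrow0$ gives the $L^1$ convergence, and (16) now follows from (9).

*Step 5: many blocks.* Divide $[n_1,n]$ into $O(m^{1/3})$ blocks of the lengths in Step 4, with endpoints $n_1<n_2<\cdots$. By (15) and the contraction property, on each block
$$\|\mathcal U_{i,j}\phi_i-\phi_j\|\le C_Lm^{-2/3}.$$
Write $\mathcal U_{n_1,n_l}w_{n_1}=\alpha_l\phi_{n_l}+\tilde w_l$, with $\ell_{n_l}(\tilde w_l)=0$. By (16), for an absolute constant $C_1$,
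$$|\alpha_{l+1}-\alpha_l|+2\|\tilde w_{l+1}\|\le C_1\big(\varepsilon\|\tilde w_l\|+C_Lm^{-2/3}|\alpha_l|\big).$$
If $C_1\varepsilon\le1$, summing over the first $k$ blocks gives
$$\sum_{l\le k}|\alpha_{l+1}-\alpha_l|+\|\tilde w_{k+1}\|\le C_1\varepsilon\|\tilde w_1\|+O(m^{-1/3})\max_{l\le k}|\alpha_l|.$$
This shows first that $\max_l|\alpha_l|=O(\|w_{n_1}\|)$. Since $\varepsilon$ is arbitrary, it then shows that
$$\|\mathcal U_{n_1,n}w_{n_1}-\ell_{n_1}(w_{n_1})\phi_n\|=o(\|w_{n_1}\|)=o(\delta).$$

*Step 6: conclusion.* By (14) with $g=A$, we have $\ell_{n_1}(w_{n_1})\sim\delta e^{-\omega/2}/(2A'(0))$. Also $\prod_{j\le n_1}\chi_j\to e^{-\omega/2}$. Therefore
$$w_n=\frac{\delta}{2A'(0)}\Big(\prod_{j\le n}\chi_j\Big)(\phi_n+\tilde\phi),\qquad\|\tilde\phi\|\to0.$$
Since $\mu_{n+1}=1+O(1/m)$, the factor $\mu_{n+1}^{-x}$ is bounded for $x\le n$ and tends to 1 for $x=O(m^{1/3})$. By (13) and (11), the sum in (12) is asymptotic to $\delta\prod_{j\le n}\chi_j/(2A'(0))$.

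Finally, $\sum_{j\le n}\psi(\mu_j)=mB+o(1)$, because $\mu_j$ is the average of $h$ over a cell of length $1/m$. Riemann sums give
$$\sum_{j\le n}\log\chi_j=-\frac\omega2m^{1/3}\int_u^v(2\kappa)^{2/3}\,\mathrm ds+\frac16\int_u^v\Big(\kappa-\frac{\kappa'}\kappa\Big)\mathrm ds+o(1).$$
The last integral equals $\log\{h'(u)/h'(v)\}=\log\{F''(fu)/F''(fv)\}$. ∎

### Proof of Theorem 4.3

*Case (i).* By Lemma 3.2, $h(u)=\rho<1$, $v=u$, $\Sigma=\mathrm{diag}(c,d)$ and $I=D(\mathbf x\|\mathbf p(u))$. Also $m(1-\rho)^3\to\infty$.

Apply Lemma A.1 to the variables $U_i=m(P_i-t)/f$ formed from the conditioned p-values in the definition of $Q_m$. Their initial slopes sum to $\rho$. Under (S),
$$0\le F_i'(0)-F_i(j)/j\le Cj/m^2\qquad(1\le j\le m(1-u)).$$
Hence $0\le Q_m-(1-\rho)\le Cm^{-1}(1-\rho)^{-2}$. Stirling's formula in (1) completes this case.

For the last assertion of the theorem, concavity makes $F'$ continuous at the limiting value of $t$. The quantities $m\{F_i'(0)-F_i(j)/j\}$ are then bounded, and they tend to zero for each fixed $j$, uniformly in $i$. Since the $\tau_i$ have bounded means, $Q_m-(1-\rho)\to0$.

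*Cases (ii) and (iii).* By (4), Lemma A.2 applies. In view of (6), it remains to prove that
$$\mathbb P_\theta\{\mathbf V=m(c,d)\mid\mathcal E\}\sim\frac1{2\pi m\sqrt{\det\Sigma}}.\tag{17}$$
Passing to a subsequence, assume that $\mathbf x$ and $\theta$ converge. Fix $\mathbf g\in\mathbb R^2$ and put $\theta_i'=\theta_ie^{g_i/\sqrt m}$ for $i=0,1$.

This change moves $z_m$ by $O(m^{-1/6})$. Since $v$ is Lipschitz in $\theta$, it changes $R_m$ by a factor $1+o(1)$. Poisson tilting and Lemma A.2, applied at both $\theta$ and $\theta'$, give
$$\mathbb E_\theta\big[e^{\langle\mathbf g,\mathbf V\rangle/\sqrt m}\mid\mathcal E\big]\sim\exp\big[m\{\Lambda_u(\theta')-\Lambda_u(\theta)\}\big].$$
As a function of $\log\theta$, $\Lambda_u$ has gradient $(c,d)$ by (3). We may differentiate the left sides of (3) under the integral sign, because $h=1$ at no more than one point. The resulting Hessian is $\Sigma$, and it is continuous in $(u,\theta)$.

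By convergence of moment generating functions, $(\mathbf V-m(c,d))/\sqrt m$ is asymptotically $N(0,\Sigma)$ given $\mathcal E$. Let $m\Sigma''$ be the covariance matrix of $\mathbf V''$. Dividing by the moment generating function of $\mathbf V''$ shows that
$$\mathbf D=\{\mathbf V'+\mathbb E_\theta\mathbf V''-m(c,d)\}/\sqrt m$$
is asymptotically $N(0,\Sigma-\Sigma'')$ given $\mathcal E$.

Write $\varphi_S$ for the $N(0,S)$ density. The uniform local limit theorem for the independent Poisson pair $\mathbf V''$ gives
$$m\,\mathbb P_\theta\{\mathbf V=m(c,d)\mid\mathcal E\}=\mathbb E_\theta[\varphi_{\Sigma''}(-\mathbf D)\mid\mathcal E]+o(1)=\varphi_\Sigma(0)+o(1).$$
This is (17). ∎

### Proof of Corollary 4.5

Take $\theta=\vartheta(1-r,r)$ as in the proof of Corollary 4.2, and let $V$ be the sum of the coordinates of $\mathbf V$. Ignoring the labels in the derivation of (1) gives
$$\mathbb P\{J_m=k\}=\binom mkH(u)^k(1-H(u))^{m-k}\,\mathbb P_\theta\{\mathcal E\mid V=m-k\}.$$
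If $\bar u>u_c$, apply Lemma A.1 as in case (i), now with $\rho=\vartheta H'(u)$.

If $\bar u<u_c$, Stirling's formula shows that the right side is asymptotic to
$$u^{-1/2}e^{-mI_J(u)+mB}\,\mathbb P_\theta\{\mathcal E,\ V=m-k\}.$$
Apply Lemma A.2 and the proof of (17) with $g_0=g_1$. The limiting variance is the sum of the entries of $\Sigma$, which is $\vartheta(1-H(v))=1-v$. This proves the local formula.

By (8),
$$I_J'(u)=\psi(1\wedge\vartheta H'(u))-\psi(uH'(u)/H(u)).$$
Here $uH'(u)/H(u)<1$, and $\psi$ is strictly decreasing on $(0,1]$. For $u>u_c$, we have $\vartheta>u/H(u)$ exactly when $u<\gamma$. So $I_J'$ is negative on $(0,\gamma)$ and positive on $(\gamma,1)$.

Suppose $\bar u<\gamma$. For fixed $i$, the ratio $\mathbb P\{J_m=k-i\}/\mathbb P\{J_m=k\}$ tends to $e^{-i|I_J'(\bar u)|}$. For small $\varepsilon>0$ and $i\le\varepsilon m$, it is at most $Ce^{-c_0i}$, because $\log R_m$ has Lipschitz constant $O(m^{1/3})$ in $u$. The terms with $i>\varepsilon m$ are negligible by Theorem 4.1. Summing the geometric series gives the lower tail, and the upper tail is treated in the same way. ∎

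### Proof of Theorem 4.6

(a) Near $\mathbf x^*$ we have $\rho<1$, so $I=D(\mathbf x\|\mathbf p(u))$ is $C^4$ there. In the $\ell^1$ norm,
$$|\mathbf x-\mathbf p(u)|\ge|u-H(u)|\ge c_0|u-\gamma|,\qquad|\mathbf x-\mathbf x^*|\le|\mathbf x-\mathbf p(u)|+C|u-\gamma|.$$
Pinsker's inequality then gives $I\ge c_0|\mathbf x-\mathbf x^*|^2$. So the Hessian of $I$ at $\mathbf x^*$ is positive definite.

Complete $s=Z(\mathbf x)-\lambda_Z$ to smooth local coordinates $(s,\mathbf w)$ centered at $\mathbf x^*$. Choose a small coordinate box on which $I$ is uniformly convex and each slice $I(s,\cdot)$ has an interior minimizer. By the implicit function theorem, this minimizer is $O(|s|)$, and $I_Z$ is $C^3$ near $\lambda_Z$ with $I_Z''(\lambda_Z)>0$.

By Theorem 4.1, the complement of the box has probability $O(e^{-c_0m})$. For small $\eta$ this is absorbed in the claimed relative error. Inside the box, Theorem 4.3(i) gives
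$$\mathbb P\{\mathbf N_m=m\mathbf x\}=C_2\,m^{-3/2}e^{-mI(\mathbf x)}\{1+O(|\mathbf x-\mathbf x^*|+m^{-1})\}$$
for a constant $C_2$.

Since $|\nabla I|=O(|\mathbf x-\mathbf x^*|)$, we may replace $e^{-mI(\mathbf x)}$ by its average over the lattice cell of $\mathbf x$, with the same relative error. On a cell, $Z$ varies by $O(1/m)$. So the tail sum lies between the corresponding integrals with thresholds $\lambda\pm C/m$. Integrating out $\mathbf w$ by Laplace's method leaves the density
$$C_3\sqrt m\,e^{-mI_Z(\lambda_Z+s)}\{1+O(|s|+m^{-1/2})\}.$$

Substitute $y=\mathrm{sgn}(s)\sqrt{2mI_Z(\lambda_Z+s)}$. The density becomes $C_4\varphi(y)\{1+O((1+|y|)/\sqrt m)\}$, with $\varphi$ the standard normal density. The total mass tends to one, so $C_4=1$.

For $y\ge0$ we have $\int_y^\infty x\varphi(x)\,\mathrm dx\le C(1+y)\bar\Phi(y)$. For $0\le y=O(\sqrt m)$, a shift of $O(m^{-1/2})$ changes $\bar\Phi(y)$ by a factor $1+O((1+y)/\sqrt m)$. At the threshold, $|y|/\sqrt m=O(|\lambda-\lambda_Z|)$, and (a) follows.

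(b) The function $I$ is $C^2$ near $\hat{\mathbf x}$. When $\rho>1$, this follows from the implicit function theorem applied to (3), together with the envelope formula for $\nabla I$. Since $\beta>0$, the minimizer lies on $e=0$. By Theorem 4.1, only a small neighborhood of $\hat{\mathbf x}$ contributes. There, for $e\ge0$,
$$I(\mathbf x)-I(\hat{\mathbf x})\ge c_0(e+|\mathbf y-\hat{\mathbf y}|^2),\qquad\Big|\log\frac{R_m(\mathbf x)}{R_m(\hat{\mathbf x})}\Big|\le Cm^{1/3}|\mathbf x-\hat{\mathbf x}|.$$
Formula (5) holds uniformly on this neighborhood. By dominated convergence, the tail probability is asymptotic to the right side of (5) at $\hat{\mathbf x}$, multiplied by
$$\sum_{e\ge0}\exp\Big\{-\beta me-\frac m2(\mathbf y-\hat{\mathbf y})^\top\mathcal H(\mathbf y-\hat{\mathbf y})\Big\}.$$
The sum runs over lattice points, which are indexed by $(m\,\mathrm{num},m\mathbf y)\in\mathbb Z^3$.

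For fixed $\mathbf y$, the sum of $\exp(-\beta me)$ is $\exp(-\beta\varsigma)/(1-e^{-\beta})$, where $\varsigma$ is the fractional part of $\mp\lambda m\,\mathrm{den}$. Over long runs of consecutive values of the integer $m\,\mathrm{den}$, this quantity averages to $\Xi$, uniformly in the starting point. For rational $\lambda$ this follows from periodicity, and for irrational $\lambda$ from Weyl's equidistribution theorem. The Gaussian factor varies on the scale $\sqrt m$ in $m\mathbf y$, and its sum is asymptotic to $2\pi m/\sqrt{\det\mathcal H}$. This gives the formula.

Finally, let $0<\pm(\lambda-\lambda_Z)\le\eta$ with $\eta$ small. All minimizers then lie in a small convex neighborhood of $\mathbf x^*$, on which $\rho<1$ and the Hessian of $I$ is positive definite. The half-simplex is convex and does not contain $\mathbf x^*$. So the minimizer is unique, is not a critical point of $I$, and has $\beta>0$ and $\mathcal H$ positive definite. ∎
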